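\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}

\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\calX{\mathcal{X}}
\def\calH{\mathcal{H}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ln}{Ln}

\title{A Short Analysis of Agnostic Active Learning\\ with Confidence-Rated Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the agnostic active learning algorithm of Zhang and Chaudhuri, which asks for labels only where a confidence-rated predictor abstains. Its label complexity was originally bounded separately in each noise model, under a denseness assumption on the hypothesis class.

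We give a short proof of the same guarantees for the same algorithm. The main observation is that the candidate set entering an epoch is already small enough to trigger the stopping rule, so the noise in the query distribution need not be analyzed at all. This gives one bound, from which the realizable, agnostic and Tsybakov bounds follow by substitution. The proof needs no denseness assumption, and quotes only Sauer's lemma and the relative Vapnik--Chervonenkis inequality.
\end{abstract}

\section{Introduction}

This paper concerns {\em agnostic active learning}. A learner sees unlabelled examples for free and pays for each label. It must return a classifier whose error is within $\epsilon$ of the best in a class $\calH$, however the labels are generated.

The classical strategy is to keep a set of candidate classifiers and to query wherever two of them disagree~\cite{CAL94,BBL09,DHM07}. Zhang and Chaudhuri~\cite{ZC14} showed that one can query less. Their algorithm uses a {\em confidence-rated predictor}, which may abstain and which rarely contradicts any candidate, and it requests labels only where this predictor abstains. Their main theorem bounds the number of requests by a sum involving the smallest possible abstention rates. These are never larger, and are sometimes much smaller, than the masses of the corresponding disagreement regions.

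The algorithm runs in epochs, and within an epoch it doubles its sample until certain confidence intervals become narrow. The main difficulty is to bound the time at which this happens. In~\cite{ZC14}, each epoch is treated as a new learning problem on the query distribution. One first transfers the noise assumption to that distribution, and then shows that the sets built in successive doubling rounds shrink. Both steps depend on the noise model.

We show that both steps can be omitted. The widths of the intervals are controlled by distances between candidates, and the previous epoch has already made these distances small. Passing to a query distribution that carries a fraction $p$ of the data stretches them by at most $1/p$, and this crude estimate gives the full result. The noise model enters only at the very end, through the radius of the set of near-optimal classifiers. A second observation removes the denseness assumption: if the optimal abstention rate is too small to absorb the sampling error, then the predictor does not abstain at all, and the epoch is free.

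We thus obtain the main theorem of~\cite{ZC14} (Theorem~4 there), together with its consistency and Tsybakov theorems (Theorems~3 and~5), without changing the algorithm's constants. Numbered results of~\cite{ZC14} refer to the arXiv version. None of them is used in our proofs.

\section{Algorithm}
\label{sec:alg}

\subsection{The Setting}

Let $D$ be a distribution on $\calX\times\{-1,1\}$, let $\calH$ be a class of VC dimension $d\ge1$, and let $\epsilon,\delta\in(0,1)$. The learner can draw unlabelled examples from the marginal $D_\calX$, and a query at $x$ returns an independent label from $D_{Y|X=x}$. We make the usual measurability assumptions.

For a distribution $\Pi$ and classifiers $h,g$, write
\[
\err_\Pi(h)=\P_\Pi(h(x)\ne y),\qquad \Delta_\Pi(h,g)=\err_\Pi(h)-\err_\Pi(g),\qquad \rho_\Pi(h,g)=\P_\Pi(h(x)\neq g(x)).
\]
A sample is identified with its empirical distribution. Let $h^*$ minimize $\err_D$ over $\calH$, let $\nu^*=\err_D(h^*)$, and let $B(r)=\{h\in\calH:\rho_D(h,h^*)\le r\}$. The {\em realizable case} is the case $\nu^*=0$.

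A {\em confidence-rated predictor} $P$ receives a set $V\subseteq\calH$, a pool $U=(z_1,\ldots,z_n)$ of unlabelled examples, and a tolerance $\eta$. For each $i$ it returns the probabilities $\xi_i,\zeta_i,\gamma_i$ of predicting $1$, predicting $-1$ and abstaining at $z_i$. These sum to one, and must satisfy
\begin{equation}\label{eqn:guarantee}
\frac1n\sum_{i=1}^n \big[\xi_i I(h(z_i)=-1)+\zeta_i I(h(z_i)=1)\big]\le\eta\qquad\text{for all }h\in V.
\end{equation}

Finally, put $\Ln x=\ln\max(x,e)$, and for $\beta\in(0,1)$ define
\[
\sigma(n,\beta)=\frac8n\Big(2d\Ln\frac{2en}{d}+\ln\frac{24}{\beta}\Big),\qquad
N(\lambda,\beta)=\lambda\Big(d\Ln\lambda+\ln\frac{24}\beta\Big).
\]

\subsection{Main Algorithm}

Algorithms~\ref{alg:main} and~\ref{alg:doubling} are those of~\cite{ZC14}.\footnote{We make three conventions explicit. Sample sizes are rounded up. An epoch with no abstentions, which has no query distribution, makes no queries. Logarithms multiplying $d$ are truncated below by using $\Ln$; without some such reading, $\sigma$, the sample sizes and the label complexity bounds could be negative.} The second always halts, because $w_j(h)\le\sigma_j+\sqrt{\sigma_j}\to0$.

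\begin{algorithm}[H]
\caption{Active learning with a confidence-rated predictor $P$}
\label{alg:main}
\begin{algorithmic}[1]
\State Let $k_0=\lceil\log_2(1/\epsilon)\rceil$, $\epsilon_k=\epsilon2^{k_0-k+1}$, $\delta_k=\frac{\delta}{2(k_0-k+1)^2}$ and $V_1=\calH$.
\For{$k=1,\ldots,k_0$}
\State Draw a fresh pool $U_k=(z_i)$ of size $n_k=\lceil192(\frac{256}{\epsilon_k})^2(d\ln\frac{256}{\epsilon_k}+\ln\frac{288}{\delta_k})\rceil$.
\State Run $P$ on $V_k$ and $U_k$ with tolerance $\epsilon_k/64$. Let $p_k=\frac1{n_k}\sum_i\gamma_i$ be its abstention rate.
\State If $p_k=0$, set $V_{k+1}=V_k$ and go to the next epoch.
\State Let $\Gamma_k$ be the law of $(z_i,y)$, where $i$ has probability $\gamma_i/(n_kp_k)$ and $y$ is queried at $z_i$.
\If{in the realizable case}
\State Draw a sample $S$ of size $m_k=\lceil N(768p_k/\epsilon_k,\delta_k/2)\rceil$ from $\Gamma_k$.
\State Set $V_{k+1}=\{h\in V_k:\err_S(h)=0\}$.
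\Else
\State Obtain $V_{k+1}$ from Algorithm~\ref{alg:doubling} with $(V,\Gamma,\tilde\epsilon,\tilde\delta)=(V_k,\Gamma_k,\frac{\epsilon_k}{8p_k},\frac{\delta_k}2)$.
\EndIf
\EndFor
\State \Return any $\hat h\in V_{k_0+1}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Label query by doubling, with inputs $V,\Gamma,\tilde\epsilon,\tilde\delta$}
\label{alg:doubling}
\begin{algorithmic}[1]
\For{$j=1,2,\ldots$}
\State Draw a fresh sample $S_j$ of size $2^j$ from $\Gamma$, and let $\hat h_j$ minimize $\err_{S_j}$ over $V$.
\State Let $\sigma_j=\sigma\big(2^j,\frac{\tilde\delta}{j(j+1)}\big)$ and $w_j(h)=\sigma_j+\sqrt{\sigma_j\rho_{S_j}(h,\hat h_j)}$.
\State Let $W_j=\{h\in V:\Delta_{S_j}(h,\hat h_j)\le\tilde\epsilon/2+w_j(h)\}$.
\If{$w_j(h)\le\tilde\epsilon/6$ for all $h\in W_j$} \Return $W_j$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $1\le\epsilon_1<2$ and $\epsilon_{k_0+1}=\epsilon$. The three lemmas of this section are deterministic. They hold on an event $E_k$, defined in Appendix~\ref{app:conc}, on which the samples of epoch $k$ are representative. This event has probability at least $1-\delta_k$.

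\paragraph{Candidate Sets.} Call $V_k$ {\em valid} if $h^*\in V_k$ and $\Delta_D(h,h^*)\le\epsilon_k$ for all $h\in V_k$. Two candidates seldom differ where $P$ makes a prediction, so $p_k\Delta_{\Gamma_k}$ is close to $\Delta_D$ on $V_k$. Both parts of validity are inherited through this one estimate.

\begin{lemma}\label{lem:valid}
Let $P$ be any confidence-rated predictor. If $V_k$ is valid and $E_k$ holds, then $V_{k+1}$ is valid.
\end{lemma}

\paragraph{When Does the Doubling Stop?} The next lemma is the main shortcut. It bounds the number of queries using only the diameter of the {\em input} set. Its proof uses no error rates, and nothing about $W_j$ except that $W_j\subseteq V_k$.

\begin{lemma}\label{lem:stop}
Suppose $E_k$ holds and epoch $k$ calls Algorithm~\ref{alg:doubling}. Let $\tau=\tilde\epsilon/6$ and $R=\sup_{h,g\in V_k}\rho_{\Gamma_k}(h,g)$. For any $M\ge\max(1,\,R/\tau^2+3/\tau)$, the call makes at most $4N(96M,\delta_k/2)$ queries.
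\end{lemma}

\subsection{Confidence-Rated Predictor}

The {\em optimal predictor} of~\cite{ZC14} minimizes $\sum_i\gamma_i$ subject to~\eqref{eqn:guarantee}, which is a linear program. Its population counterpart on the ball $B(r)$ has abstention rate
\[
\phi(r,\eta)=\min\Big\{\E_D\gamma(x):\ \E_D\big[\xi(x)I(h(x)=-1)+\zeta(x)I(h(x)=1)\big]\le\eta\text{ for all }h\in B(r)\Big\},
\]
where $\xi,\zeta,\gamma:\calX\to[0,1]$ range over functions that sum to one. (The minimum exists by weak compactness in $L^2(D_\calX)$.)

For the analysis, fix any numbers $r_1,\ldots,r_{k_0}$ such that
\begin{equation}\label{eqn:radius}
\{h\in\calH:\Delta_D(h,h^*)\le\epsilon_k\}\subseteq B(r_k),
\qquad\text{and put}\qquad
\psi_k=\frac{\phi(r_k,\epsilon_k/256)}{\epsilon_k}.
\end{equation}
The choice $r_k=1$ is always allowed. The algorithm does not know these radii.

\begin{lemma}\label{lem:abstain}
Suppose $P$ is the optimal predictor, $V_k$ is valid and $E_k$ holds. If $\psi_k\le1/256$, then $p_k=0$. Otherwise $p_k\le2\psi_k\epsilon_k$.
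\end{lemma}

\section{Performance Guarantees}
\label{sec:perf}

Consistency holds for every predictor, and comes from Lemma~\ref{lem:valid} alone.

\begin{theorem}[Consistency]\label{thm:consistency}
Run Algorithm~\ref{alg:main} with any confidence-rated predictor. With probability at least $1-\delta$, its output satisfies $\err_D(\hat h)\le\nu^*+\epsilon$.
\end{theorem}

Adding Lemmas~\ref{lem:stop} and~\ref{lem:abstain} gives a label complexity bound that refers to no noise model.

\begin{theorem}[Label Complexity]\label{thm:labels}
Run Algorithm~\ref{alg:main} with the optimal predictor, and let $r_k,\psi_k$ be as in~\eqref{eqn:radius}. With probability at least $1-\delta$, we have $\err_D(\hat h)\le\nu^*+\epsilon$ and the number of queries is at most
\[
c\sum_{k=1}^{k_0}\Big(d\Ln\psi_k+\ln\frac{k_0-k+1}{\delta}\Big)\,\psi_k\Big(1+\frac{r_k}{\epsilon_k}\Big),
\]
where $c$ is an absolute constant.
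\end{theorem}

Since $\rho_D(h,h^*)\le\err_D(h)+\nu^*$, we may take $r_k=2\nu^*+\epsilon_k$, and then $1+r_k/\epsilon_k=2(1+\nu^*/\epsilon_k)$. The result is the main theorem of~\cite{ZC14}.

\begin{corollary}\label{cor:main}
Run Algorithm~\ref{alg:main} with the optimal predictor. With probability at least $1-\delta$:\\
(1) In the realizable case, the number of queries is at most
\[
2c\sum_{k=1}^{k_0}\Big(d\Ln\frac{\phi(\epsilon_k,\epsilon_k/256)}{\epsilon_k}+\ln\frac{k_0-k+1}{\delta}\Big)\frac{\phi(\epsilon_k,\epsilon_k/256)}{\epsilon_k}.
\]
(2) In the agnostic case, it is at most
\[
2c\sum_{k=1}^{k_0}\Big(d\Ln\frac{\phi(2\nu^*+\epsilon_k,\epsilon_k/256)}{\epsilon_k}+\ln\frac{k_0-k+1}{\delta}\Big)\frac{\phi(2\nu^*+\epsilon_k,\epsilon_k/256)}{\epsilon_k}\Big(1+\frac{\nu^*}{\epsilon_k}\Big).
\]
\end{corollary}

\paragraph{Comparison.} Three parts of the original proof have disappeared. The first is the bound on the radius of each $W_j$ in terms of the best error under $\Gamma_k$ (Lemma~5 of~\cite{ZC14}), along with the estimate of that error. The second is the use of denseness, the assumption that $\sup_{h\in B(r)}\rho_D(h,h^*)=r$ for every $r$, to absorb an additive error in $p_k$ (Lemmas~17 and~18 there). Zhang and Chaudhuri remark that this assumption can be dropped at the price of a more involved analysis; Lemma~\ref{lem:abstain} drops it at no cost. The third is a separate weighted concentration bound, proved by bounded differences, symmetrization and Massart's lemma (Lemma~16 there). The inequality needed for the labelled samples handles the pool as well.

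\subsection{Tsybakov Noise Conditions}

The following condition, which originates in~\cite{T04}, is precisely a bound on the radii in~\eqref{eqn:radius}.

\begin{definition}
Let $C_0>0$ and $\kappa\ge1$. The $(C_0,\kappa)$-Tsybakov noise condition holds if $\rho_D(h,h^*)\le C_0\Delta_D(h,h^*)^{1/\kappa}$ for all $h\in\calH$.
\end{definition}

\begin{corollary}\label{cor:tnc}
Assume this condition, and let $q_k=\phi(C_0\epsilon_k^{1/\kappa},\epsilon_k/256)\,\epsilon_k^{1/\kappa-2}$. With probability at least $1-\delta$, the number of queries made by Algorithm~\ref{alg:main} with the optimal predictor is at most
\[
2c(2+C_0)\sum_{k=1}^{k_0}\Big(d\Ln q_k+\ln\frac{k_0-k+1}{\delta}\Big)q_k.
\]
\end{corollary}

\paragraph{Comparison.} This is Theorem~5 of~\cite{ZC14}, which has the longest proof in that paper. The obstacle is that $\Gamma_k$ need not satisfy the noise condition. The original proof establishes an approximate condition for $\Gamma_k$, with a constant depending on $p_k$, and then analyzes $\hat h_j$, $W_j$ and the stopping time under it (Lemmas~11--13 there). Here the condition is only ever applied to $D$.

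\section{Related Work}

Disagreement-based active learning began with~\cite{CAL94}, was extended to the agnostic case in~\cite{BBL09,DHM07}, and was analyzed through the disagreement coefficient in~\cite{H07}. Margin-based methods~\cite{BBZ07,BL13} query a smaller region when the classifiers are linear. The algorithm of~\cite{ZC14} does so for general classes, building on the link between active learning and error-free selective classification in~\cite{EYW12}. The tutorial~\cite{HN19} presents it under the name subregion-based active learning. More recently, Hanneke~\cite{H25} gave a different algorithm whose leading term has no disagreement coefficient or similar factor.

Controlling deviations by a diameter is an established idea. The diameter of the set of near-optimal classifiers is central to Koltchinskii's analysis of disagreement-based learning~\cite{K10}, and~\cite{KZJJ21} chooses sample sizes using pairwise variances within the surviving set. Closest to our argument is~\cite{H16}, which uses the diameter of the candidate set to analyze a passive variant of Algorithm~\ref{alg:main}. These works study other learning rules. What we add is that the diameter of the incoming set suffices for the original adaptive stopping rule, with no loss in the bounds, and that denseness can be replaced by the dichotomy of Lemma~\ref{lem:abstain}.

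Two ideas are retained from the proof in~\cite{ZC14}: splitting an error difference according to whether the predictor abstains, and testing the linear program with a population solution. Lemma~\ref{lem:sample} below is standard, and its proof follows~\cite{DHM07}. The reduction to level sets in Lemma~\ref{lem:pool} is Vapnik's~\cite{V98}.

\appendix
\section{Concentration Lemmas and the Event $E_k$}
\label{app:conc}

We quote two classical facts. The second goes back to~\cite{V98,AS93}. Both of its sides are proved in~\cite[Section~3]{CGM19}, and we take each with confidence parameter $\beta/2$.

\begin{fact}[Sauer's lemma~\cite{S72}]\label{fact:sauer}
The class $\calH$ labels any $2n$ points in at most $G(n):=\exp(d\Ln\frac{2en}d)$ ways.
\end{fact}

\begin{fact}[Relative VC inequality]\label{fact:vc}
Suppose a family of sets has at most $K$ traces on any $2n$ points, and let $S$ consist of $n$ independent draws from $\Pi$. With probability at least $1-\beta$, every set $A$ in the family satisfies
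\[
(\Pi(A)-S(A))^2\le\frac4n\ln\frac{8K}{\beta}\cdot\max(\Pi(A),S(A)).
\]
\end{fact}

Observe that $\sigma(n,\beta)=\frac8n\ln(24G(n)^2/\beta)$, so for $K=G(n)^2$ the factor in front of the maximum is at most $\sigma(n,\beta)/2$. Also $G(n)\ge2en\ge 2n+1$, since $G(n)$ is nondecreasing in $d$. The next three lemmas are proved in Appendix~\ref{app:concproofs}.

\begin{lemma}\label{lem:invert}
If $\lambda>0$ and $n\ge N(\lambda,\beta)$, then $\sigma(n,\beta)\le48/\lambda$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $S$ consist of $n$ independent labelled examples from $\Pi$, and let $\sigma=\sigma(n,\beta)$. With probability at least $1-\beta$, for all $h,g\in\calH$, both $|\Delta_\Pi(h,g)-\Delta_S(h,g)|$ and $|\rho_\Pi(h,g)-\rho_S(h,g)|$ are at most $\sigma+\sqrt{\sigma\rho_S(h,g)}$.
\end{lemma}

\begin{lemma}\label{lem:pool}
Fix $\ell:\calX\times\{-1,1\}\to[0,1]$. With probability at least $1-\delta_k/12$,
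\begin{equation}\label{eqn:pool}
|\E_{U_k}\ell(x,h(x))-\E_D\ell(x,h(x))|\le\epsilon_k/256\qquad\text{for all }h\in\calH.
\end{equation}
\end{lemma}

Let the functions $\xi,\zeta,\gamma$ attain $\phi(r_k,\epsilon_k/256)$; they do not depend on the data. We define $E_k$ by two requirements.
\begin{enumerate}
\item Equation~\eqref{eqn:pool} holds for each of
\begin{align*}
\ell_1(x,y)&=\P_D(Y\ne y\mid X=x), & \ell_2(x,y)&=I(y\ne h^*(x)),\\
\ell_3(x,y)&=\xi(x)I(y=-1)+\zeta(x)I(y=1), & \ell_4(x,y)&=\gamma(x).
\end{align*}
\item Each labelled sample drawn in epoch $k$ satisfies the conclusion of Lemma~\ref{lem:sample} with $\Pi=\Gamma_k$, where $\beta=\delta_k/2$ for $S$ and $\beta=\delta_k/(2j(j+1))$ for $S_j$. In the realizable branch we also require $\err_S(h^*)=0$, which holds almost surely.
\end{enumerate}
Given everything that precedes it, each labelled sample consists of independent draws from $\Gamma_k$. Since $\sum_j\frac1{j(j+1)}=1$, the event $E_k$ fails with probability at most $4\delta_k/12+\delta_k/2\le\delta_k$.

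\section{Proofs from Section~\ref{sec:alg}}

In this appendix we write $p,n,U,\Gamma$ for $p_k,n_k,U_k,\Gamma_k$.

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $h,g\in V_k$. Where $h$ and $g$ differ, any prediction contradicts one of them. Adding~\eqref{eqn:guarantee} for $h$ and for $g$ therefore gives $\frac1n\sum_i(1-\gamma_i)I(h(z_i)\ne g(z_i))\le\epsilon_k/32$. The function $f(x)=\ell_1(x,h(x))-\ell_1(x,g(x))$ satisfies $|f|\le I(h\ne g)$, and $|\E_Df-\E_Uf|\le\epsilon_k/128$ by~\eqref{eqn:pool}. Hence
\begin{equation}\label{eqn:transfer}
|\Delta_D(h,g)-p\Delta_\Gamma(h,g)|=\Big|\E_Df-\frac1n\sum_i\gamma_if(z_i)\Big|\le\frac{\epsilon_k}{128}+\frac{\epsilon_k}{32}\le\frac{\epsilon_k}{16}.
\end{equation}
If $p=0$, this holds with $p\Delta_\Gamma$ read as $0$, and taking $g=h^*$ shows that $V_{k+1}=V_k$ is valid. Assume now that $p>0$.

In the realizable branch, $h^*\in V_{k+1}$, and every $h\in V_{k+1}$ agrees with $h^*$ on $S$. Lemmas~\ref{lem:sample} and~\ref{lem:invert} give $\Delta_\Gamma(h,h^*)\le\sigma(m_k,\delta_k/2)\le\epsilon_k/(16p)$, so $\Delta_D(h,h^*)\le\epsilon_k/8$ by~\eqref{eqn:transfer}.

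In the other branch, let $j$ be the last round. As $\epsilon_k/16=p\tilde\epsilon/2$, Equation~\eqref{eqn:transfer} and Lemma~\ref{lem:sample} give
\begin{equation}\label{eqn:master}
\big|\Delta_D(h,\hat h_j)/p-\Delta_{S_j}(h,\hat h_j)\big|\le\tilde\epsilon/2+w_j(h)\qquad\text{for all }h\in V_k.
\end{equation}
The right side is exactly the threshold defining $W_j$. Since $\Delta_D(h^*,\hat h_j)\le0$, it follows that $h^*\in W_j$. For $h\in W_j$, the stopping rule makes this threshold at most $2\tilde\epsilon/3$. Thus $0\le\Delta_{S_j}(h,\hat h_j)\le2\tilde\epsilon/3$, and~\eqref{eqn:master} yields $|\Delta_D(h,\hat h_j)|\le4p\tilde\epsilon/3=\epsilon_k/6$. Applying this to both $h$ and $h^*$, we get $\Delta_D(h,h^*)\le\epsilon_k/3\le\epsilon_{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Suppose round $j$ does not stop, so that $w=w_j(h)>\tau$ for some $h\in V_k$. By the definition of $w$ and Lemma~\ref{lem:sample},
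\[
(w-\sigma_j)^2=\sigma_j\rho_{S_j}(h,\hat h_j)\le\sigma_j(R+w).
\]
Hence $w^2\le\sigma_j(R+3w)$, and so $1/\sigma_j\le R/w^2+3/w<M$.

On the other hand, $j(j+1)\le2^{j+1}\le G(2^j)$, which gives $\sigma_j\le2\sigma(2^j,\delta_k/2)$. By Lemma~\ref{lem:invert}, $\sigma_j\le1/M$ as soon as $2^j\ge N_0:=N(96M,\delta_k/2)$. The algorithm therefore stops no later than the first such round. As $N_0\ge1$, that round has $2^j\le2N_0$, and the total number of queries is less than $2^{j+1}\le4N_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abstain}]
Put $t=\epsilon_k/256$ and $\phi=\phi(r_k,t)=\psi_k\epsilon_k$. The linear program has tolerance $4t$. Evaluate the functions $\xi,\zeta,\gamma$ of Appendix~\ref{app:conc} on the pool. Validity gives $V_k\subseteq B(r_k)$. So, by~\eqref{eqn:pool} for $\ell_3$ and $\ell_4$, these values satisfy~\eqref{eqn:guarantee} with tolerance $2t$ and have abstention rate at most $\phi+t$.

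If $\phi>t$, optimality gives $p\le\phi+t\le2\phi$. If $\phi\le t$, replace every abstention by the prediction $1$. This adds at most $\phi+t\le2t$ to the left side of~\eqref{eqn:guarantee}, so the result is still feasible, and $p=0$.
\end{proof}

\section{Proofs from Section~\ref{sec:perf}}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Since $\sum_k\delta_k\le\pi^2\delta/12<\delta$, all the events $E_k$ hold with probability at least $1-\delta$. The set $V_1$ is valid because $\epsilon_1\ge1$. By Lemma~\ref{lem:valid} every $V_k$ is then valid, and $\epsilon_{k_0+1}=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Work on the same event, and consider an epoch with $p_k>0$; the others make no queries. By Lemma~\ref{lem:abstain}, $\psi_k>1/256$ and $p_k\le2\psi_k\epsilon_k$. For $h,g\in V_k\subseteq B(r_k)$, the bound $\gamma_i\le1$ and Equation~\eqref{eqn:pool} for $\ell_2$ give
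\[
p_k\,\rho_{\Gamma_k}(h,g)\le\rho_{U_k}(h,g)\le\rho_{U_k}(h,h^*)+\rho_{U_k}(g,h^*)\le2(r_k+\epsilon_k).
\]
The left side is also at most $p_k\le2\psi_k\epsilon_k$. Thus $\tau=\epsilon_k/(48p_k)$ and the diameter $R$ of Lemma~\ref{lem:stop} satisfy
\[
1/\tau\le96\psi_k,\qquad R/\tau\le96\mu,\qquad\text{where }\mu=\min(\psi_k,\,1+r_k/\epsilon_k).
\]
That lemma applies with $M=96\psi_k(3+96\mu)>1$, and bounds the number of queries by $4N(96M,\delta_k/2)$. The same number bounds $m_k$ in the realizable branch, since $768p_k/\epsilon_k\le1536\psi_k\le96M$.

Finally, $\mu\le1+r_k/\epsilon_k$ gives $M=O(\psi_k(1+r_k/\epsilon_k))$, and $\mu\le\psi_k$ gives $\Ln(96M)=O(\Ln\psi_k)$. Also $\ln(48/\delta_k)=O(1+\ln\frac{k_0-k+1}\delta)$, and $d\Ln\psi_k\ge1$. All implied constants are absolute, so $4N(96M,\delta_k/2)$ is at most a constant times the $k$th term of the stated sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tnc}]
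Apply Theorem~\ref{thm:labels} with $r_k=C_0\epsilon_k^{1/\kappa}$. Since $\epsilon_k<2$, we have $1\le2\epsilon_k^{1/\kappa-1}$. Hence $\psi_k(1+r_k/\epsilon_k)\le(2+C_0)q_k$ and $\Ln\psi_k\le\Ln(2q_k)\le2\Ln q_k$.
\end{proof}

\section{Proofs of the Concentration Lemmas}
\label{app:concproofs}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
The inequality $\ln(eu)\le u$ with $u=\frac{2n}{d\lambda}$ gives $\Ln\frac{2en}d\le\Ln\lambda+\frac{2n}{d\lambda}$. Therefore $\sigma(n,\beta)\le\frac{32}\lambda+\frac{16}n(d\Ln\lambda+\ln\frac{24}\beta)\le\frac{48}\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By Fact~\ref{fact:sauer}, the sets $A_{h,g}=\{(x,y):h(x)\ne y=g(x)\}$ have at most $G(n)^2$ traces on $2n$ points. On the event of Fact~\ref{fact:vc}, the deviation $u=|\Pi(A)-S(A)|$ of any such set satisfies $u^2\le\frac\sigma2(S(A)+u)$, and hence $u\le\frac\sigma2+\sqrt{\frac\sigma2S(A)}$. Under any distribution, $\Delta(h,g)$ is the difference of the masses of $A_{h,g}$ and $A_{g,h}$, and $\rho(h,g)$ is their sum. Add the two deviations and use $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$.
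\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Let $n=n_k$ and $a=256/\epsilon_k>128$. As $48a^2\le a^3$, we have $n\ge N(48a^2,\delta_k/12)$, so $\sigma(n,\delta_k/12)\le a^{-2}$ by Lemma~\ref{lem:invert}. Consider the sets $\{x:\ell(x,h(x))>s\}$ for $h\in\calH$ and $s\in[0,1]$. Once the labels of $h$ on $2n$ points are fixed, varying $s$ gives at most $2n+1$ traces, so there are at most $(2n+1)G(n)\le G(n)^2$ in all. By Fact~\ref{fact:vc}, with probability at least $1-\delta_k/12$, the masses of every such set under $U_k$ and $D_\calX$ differ by at most $1/a$. Integrating over $s\in[0,1]$ gives~\eqref{eqn:pool}.
\end{proof}

\end{document}
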